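# Exactly Optimal Sample Points for Irreducible Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogawa and Sugiyama gave a lower bound on the generalization error of unbiased linear learning under white noise, and attained it for trigonometric polynomials. We show that for every $N$-dimensional irreducible model on a homogeneous space of a compact connected Lie group, the bound is attained for every sample size $M\ge CN^2$. The constant is absolute, and the order $N^2$ is best possible for this class.

The proof rests on a theorem about equal-weight cubature. An invariant space whose Laplace eigenvalues are $0<\lambda_1\le\dots\le\lambda_n$ has such formulas of every size at least $C\sum_k\log^2(e\lambda_n/\lambda_k)$. This proves Kane's conjecture on linear-size designs whenever the sum is $O(n)$, in particular for all irreducible representations. We do not prove the conjecture for arbitrary spectra.

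## 1 Introduction

In *active learning*, the learner chooses where an unknown function is to be observed. Ogawa and Sugiyama [15] studied this choice for an $N$-dimensional reproducing kernel Hilbert space whose kernel is constant on the diagonal. They found a lower bound on the generalization error. It is attained exactly when the normalized kernel functions at the sample points form a *pseudo orthogonal basis*, that is, a tight frame. For trigonometric polynomials, equally spaced points have this property. Their criterion leaves open which other models reach the bound, and with how many samples.

This is a question about cubature with equal weights. On path-connected domains such formulas exist when the number of points is large enough [16]. For an invariant $n$-dimensional function space on a path-connected homogeneous space, Kane [10] proved that every size greater than $n(n-1)$ is possible ($n>1$), and conjectured that $O(n)$ points suffice. In the learning problem $n$ can be $N^2-1$, so his theorem gives $O(N^4)$ samples.

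Linear bounds are known for all polynomials up to a given degree on a sphere [4], and for all eigenfunctions up to a given eigenvalue on a compact manifold [8]. Their constants depend on the domain. Exact optimal designs on Lie groups are studied in [5]. If the samples may carry arbitrary weights, $N^2$ is the correct worst-case order for general models [2, 3]. Arbitrary weights, however, require control over the noise variance of each observation.

In this paper, we show that $O(N^2)$ observations of equal variance suffice for every irreducible model of a compact connected Lie group. The constant depends neither on the group nor on the domain. Examples are the spherical harmonics of one degree in any number of variables, and the kernel spaces of coherent states generated by any vector of any irreducible representation.

The underlying cubature theorem applies to every invariant space. Its bound is linear in the dimension when most eigenvalues are comparable to the largest, in the sense of Definition 2. It also shows that sums of points of an irreducible orbit fill the corresponding convex hull, apart from a boundary layer.

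The main external idea is recent work on vector balancing [1, 9, 11]. The form we need is proved in the Appendix.

## 2 Formulation of the problem

Let a compact connected Lie group $G$ act transitively on a manifold $D$, equipped with its invariant probability measure. A *model* is an $N$-dimensional $G$-invariant subspace $H\subset L^2(D)$ of complex continuous functions. It is *irreducible* if it has no invariant subspaces other than $\{0\}$ and $H$. By invariance, its reproducing kernel satisfies $K(x,x)=N$.

For sample points $x_1,\dots,x_M$, with repetitions allowed, let $Af=(f(x_m))_{m=1}^M$. We observe $y=Af+\epsilon$, where the noise has mean zero and covariance $\sigma^2I_M$ with $\sigma>0$. Among linear learning operators $X$ with $XA=I$, the least value of $\mathrm E\|Xy-f\|^2$ is
$$J_0=\sigma^2\operatorname{tr}\big((A^*A)^{-1}\big).$$
By [15, Corollary 11 and Theorem 12], $J_0\ge\sigma^2N/M$, with equality if and only if $A^*A=MI$.

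**Definition 1 (Exactly optimal sample points)** *The sample points are* exactly optimal *if $A^*A=MI$.*

Let $V_H$ consist of the real functions of integral zero in the span of the products $g\bar h$, where $g,h\in H$. Since $\langle A^*Ag,h\rangle=\sum_m g(x_m)\overline{h(x_m)}$, exact optimality is equivalent to
$$\sum_{m=1}^M f(x_m)=0\quad\text{for all }f\in V_H.\tag{1}$$
We pull functions back along an orbit map $G\to D$ and work on $G$.

Fix an Ad-invariant inner product on the Lie algebra $\mathfrak g$, with orthonormal basis $(X_i)$. The Laplacian $L=-\sum_iX_i^2$ commutes with left and right translations, and preserves every finite-dimensional left-invariant space of continuous functions. Its kernel consists of the constants.

**Definition 2 (Spectral size)** *A* cubature space *is a nonzero, finite-dimensional, left-invariant space $V$ of real continuous functions on $G$ with integral zero. Let $0<\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$ on $V$, counted with multiplicity. The* spectral size *of $V$ is*
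$$n^*(V)=\sum_{k=1}^n\log^2\frac{e\lambda_n}{\lambda_k}.$$

Thus $n^*(V)\ge n$, with equality when $L$ has only one eigenvalue on $V$.

Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line. We write $z\otimes z$ for the operator $f\mapsto\langle f,z\rangle z$, and $\preceq$ for the order of quadratic forms.

## 3 Equal-weight cubature

In this section, we construct solutions of Eq.(1) and of its inhomogeneous version.

**Theorem 3 (Equal-weight cubature)** *There is an absolute constant $C_0$ with the following property. Let $V$ be a cubature space on a compact connected Lie group $G$, and let $\nu$ be a probability measure on $G$. For all integers $M\ge C_0n^*(V)$ and $M'\ge0$, there are $x_1,\dots,x_{M+M'}\in G$ such that*
$$\sum_{m=1}^{M+M'}f(x_m)=M'\int f\,d\nu\quad\text{for all }f\in V.\tag{2}$$

We first solve Eq.(2) with small probability measures in place of points. We then shrink these measures, one scale at a time. The error made at each step is cancelled exactly by adjusting measures that belong to finer scales. The next three subsections prepare this construction.

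### 3.1 Two rounding lemmas

The following lemma combines the Kadison–Singer theorem [13] and the Komlós theorem [9, 11] with a common choice of signs. Results of this kind are due to Akbas and Sra [1]. A proof is given in the Appendix.

**Lemma 4 (Simultaneous balancing)** *Let $S_1,\dots,S_m$ be real positive semidefinite matrices with $\sum_iS_i\preceq I$ and $\operatorname{tr}S_i\le\delta\le1$. Let $v_1,\dots,v_m\in\mathbb R^d$ have Euclidean norm at most one. Then there are signs $\sigma_i$ with*
$$\Big\|\sum_i\sigma_iS_i\Big\|\le500\sqrt\delta,\qquad\Big\|\sum_i\sigma_iv_i\Big\|_\infty\le100.$$

Suppose that finitely many vectors $d_b\in V$ have an invertible frame operator $\Gamma=\sum_bd_b\otimes d_b$. The *frame coordinates* $z_b=\langle d_b,\Gamma^{-1}z\rangle$ of a vector $z$ satisfy
$$z=\sum_bz_bd_b,\qquad\sum_bz_b^2=\langle z,\Gamma^{-1}z\rangle.\tag{3}$$

**Lemma 5 (Selection)** *Let $Z_1,\dots,Z_m\subset V$ have diameter at most $\delta$ in the norm $\langle z,\Gamma^{-1}z\rangle^{1/2}$, and let $\bar z_i\in\operatorname{conv}Z_i$. Then there are $z_i\in Z_i$ and numbers $|u_b|\le100\delta$ such that*
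$$\sum_i\bar z_i=\sum_iz_i+\sum_bu_bd_b.$$

**Proof.** We round one binary digit at a time, as in [12]. We may take the sets $Z_i$ to be finite. By approximation and compactness, we may also assume that every $\bar z_i$ is the average of a list of $2^k$ points of $Z_i$.

Divide each list into pairs. Keeping one point from every pair $(z,z')$ changes the total of the averages by $2^{-k}\sum\pm(z-z')$. Apply Lemma 4 to the frame coordinates of the differences. For a suitable choice, all frame coordinates of the change are at most $100\delta2^{-k}$ in absolute value. Repeat with $k-1,\dots,1$ and add these bounds. (Q.E.D.)

### 3.2 Scales and arcs

Give $V$ the inner product of $L^2(G)$, and define $\Phi(x)\in V$ by $\langle\Phi(x),f\rangle=f(x)$. Left translations act orthogonally on $V$, commute with $L$, and permute the vectors $\Phi(x)$ transitively. Hence, for any function $\varphi$,
$$\langle\Phi(x),\varphi(L)\Phi(x)\rangle=\operatorname{tr}_V\varphi(L).\tag{4}$$
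Indeed, the left side is constant in $x$, and its integral is the right side.

Put $\varepsilon^2=n^*(V)/M$. We shall take $\varepsilon$ smaller than an absolute constant, and this determines $C_0$. Define
$$s_j=\frac{4^j}{64\lambda_n},\qquad j(\lambda)=\Big\lfloor\log_4\frac{\lambda_n}{\lambda}\Big\rfloor,\qquad p=j(\lambda_1),\qquad m_j=\frac M{(j+1)^2}.$$
The *levels* are $j=0,\dots,p$. Note that $1/256<s_{j(\lambda)}\lambda\le1/64$ for each eigenvalue $\lambda$ of $L$ on $V$.

Let $w_j$, $\ell_j$ and $W$ be the operators on $V$ that act on the $\lambda$-eigenspace by
$$w_j=\min\{s_j\lambda,(s_j\lambda)^{-2}\},\qquad\ell_j=s_j\lambda\,\mathbf 1_{j\le j(\lambda)},\qquad W=m_{j(\lambda)}.$$
Finally, put
$$\|z\|_j^2=\langle z,w_j^{-1}z\rangle,\qquad n_j=\sum_k\min\{1,(s_j\lambda_k)^{-1}\}.$$
These quantities satisfy
$$\operatorname{tr}W^{-1}\le\varepsilon^2,\qquad n_j/m_j\le C\varepsilon^2.\tag{5}$$
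The first bound follows from $j(\lambda)+1\le\log(e\lambda_n/\lambda)$. For the second, the terms with $j\le j(\lambda)$ are bounded in the same way. If $j=j(\lambda)+d$ with $d>0$, use $(s_j\lambda)^{-1}\le256\cdot4^{-d}$ and $j+1\le(d+1)(j(\lambda)+1)$.

Write $R_gF(x)=F(xg)$. Right translations need not preserve $V$, but they preserve the whole eigenspace $E_\lambda\subset L^2(G)$ of $L$.

**Lemma 6 (Smoothing)** *There are operators $T_0=I,T_1,\dots,T_p$, each an average of right translations, with the following properties. Define $\Phi_j(x)\in V$ by $\langle\Phi_j(x),f\rangle=T_jf(x)$.*

*(i) For $j\ge1$, each $\Phi_j(x)$ lies in the convex hull of a subset of $\Phi_{j-1}(G)$ whose $\|\cdot\|_j$-diameter is at most $C\sqrt{n_j}$.*

*(ii) On $E_\lambda$, for $0<\lambda\le\lambda_n$,*
$$\|T_j\|^2\le C\min\{1,(s_j\lambda)^{-5}\},\qquad\|T_j-I\|\le4\sqrt{s_j\lambda}.$$

**Proof.** Suppose that $T_{j-1}$ has been defined. Let $g$ have the heat kernel distribution for which $\mathrm ER_g=e^{-s_jL}$. For $F\in E_\lambda$,
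$$\mathrm E\|R_gF-F\|^2=2(1-e^{-s_j\lambda})\|F\|^2.\tag{6}$$
By left invariance, $Y(g)=\|\Phi_{j-1}(xg)-\Phi_{j-1}(x)\|_j^2$ does not depend on $x$. The compact set $\Omega_j=\{Y\le100\,\mathrm EY\}$ has probability at least $0.99$. Define
$$Q_j=\mathrm E[R_g\mid\Omega_j],\qquad T_j=Q_jT_{j-1}.$$

On $E_\lambda$ we have $\|Q_j\|\le\min\{1,e^{-s_j\lambda}+1/50\}$. This is at most $1/32$ when $s_j\lambda\ge5$, which gives the first bound in (ii). Eq.(6) gives $\|Q_j-I\|\le2\sqrt{s_j\lambda}$. Summing over the levels gives the second bound.

Let $(f_k)$ be an orthonormal eigenbasis of $V$. Integration over $x$ shows that
$$Y(g)=\sum_kw_j(\lambda_k)^{-1}\|(R_g-I)T_{j-1}f_k\|^2.$$
By (ii) and Eq.(6), $\mathrm EY\le Cn_j$. Therefore the set $\{\Phi_{j-1}(xg):g\in\Omega_j\}$ satisfies (i). (Q.E.D.)

An *arc of level $j$* is a curve of the form
$$\gamma(t)=\Phi_j\big(x\exp(t\sqrt{s_j}\,\xi)\big),\qquad x\in G,\quad\xi\in\mathfrak g.$$

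**Lemma 7 (Random arcs)** *For each level $j$, there is a random arc $\gamma$ of that level such that, for all $t$,*

*(i) $\mathrm E\gamma(t)=0$;*

*(ii) $\|\gamma'(t)\|_j^2+\|\gamma''(t)\|_j^2\le Cn_j$ for every outcome;*

*(iii) $\frac18\ell_j\preceq\mathrm E\,\gamma'(t)\otimes\gamma'(t)\preceq Cw_j$ and $\mathrm E\,\gamma''(t)\otimes\gamma''(t)\preceq Cw_j$.*

**Proof.** Take $x$ with Haar distribution and, independently, a standard Gaussian $\xi\in\mathfrak g$. Regard $\xi$ as a left-invariant vector field. For a unit vector $F\in E_\lambda$,
$$\mathrm E\|\xi F\|^2=\lambda,\qquad\mathrm E\|\xi F\|^4\le\mathrm E\|\xi^2F\|^2\le3\lambda^2.\tag{7}$$
The middle inequality follows from skew-adjointness of $\xi$. For the last, expand $\mathrm E\xi^4$ into its three Gaussian pairings. Two contribute $\lambda^2$. The third contributes $\sum_{i,k}\langle X_iX_kF,X_kX_iF\rangle\le\lambda^2$.

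For $q=1,2$ and $f\in V$, we have
$$\mathrm E_x\langle\gamma^{(q)}(t),f\rangle^2=s_j^q\|\xi^qT_jf\|^2.\tag{8}$$
Different eigenspaces are orthogonal for this quadratic form.

By left invariance, the left side of (ii) depends only on $\xi$. Its expectation is at most $Cn_j$ by Eqs.(7) and (8) and Lemma 6. Condition $\xi$ on the event $\Xi$ that it is at most 100 times its expectation. This event has probability at least $0.99$. Statements (i) and (ii), and the upper bounds in (iii), follow.

By Eq.(7) and the Schwarz inequality,
$$\mathrm E\big[\|\xi F\|^2;\Xi\big]\ge(1-\sqrt{0.03})\lambda\ge\lambda/2.$$
If $f\in V\cap E_\lambda$ and $j\le j(\lambda)$, then $\|T_jf\|\ge\|f\|/2$ by Lemma 6. Eq.(8) now gives the lower bound in (iii). (Q.E.D.)

A finite family of arcs will reproduce these expectations up to a small multiple of $w_j$. The next lemma shows that such losses are harmless when the levels are combined.

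**Lemma 8** *There is an absolute $\theta\in(0,1)$ such that the operators $\Gamma_i=m_i(\ell_i/128-\theta w_i)$ satisfy*
$$\Gamma_0\succeq cm_0w_0,\qquad\sum_{i=0}^p\Gamma_i\succeq cW,\qquad\sum_{i<j}4^{i-j}\Gamma_i\succeq cm_jw_j\quad(1\le j\le p).$$

**Proof.** The first bound holds because $\ell_0=w_0$. For the others, fix an eigenvalue $\lambda$. We use that $m_i$ is decreasing and that $m_{k-d}\le(d+1)^2m_k$.

For $k=j(\lambda)$, we have $m_k\ell_k\ge m_k/256$ and $\sum_im_iw_i\le Cm_k$. This proves the second bound when $\theta$ is small.

For the third, let $k=\min\{j-1,j(\lambda)\}$ and $b=4^{k-j}m_k\ell_k$. Then
$$\sum_{i\le k}4^{i-j}m_iw_i\le b\sum_{d\ge0}16^{-d}(d+1)^2\le Cb.$$
Terms with $k<i<j$ occur only if $k=j(\lambda)$, and each is at most $Cb\,4^{k-i}$. Hence $\sum_{i<j}4^{i-j}\Gamma_i\ge b/256$ for small $\theta$.

If $k=j-1$, then $b\ge m_js_j\lambda/16$. Otherwise $k=j(\lambda)$, and $b\ge cm_j/(s_j\lambda)$. In both cases $b\ge cm_jw_j$. (Q.E.D.)

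### 3.3 An initial configuration

Fix $\theta$ as in Lemma 8. Let $C_1$ exceed the constant in Lemma 7 (iii) by one, and put $r^2=\theta/(4C_1)$. From now on, all arcs are restricted to $[-r,r]$. Define
$$B_\gamma=\gamma'(0)\otimes\gamma'(0),\qquad B'_\gamma=\frac1{2r}\int_{-r}^r\gamma''(t)\otimes\gamma''(t)\,dt.$$

For an interval $\Delta\subset[-r,r]$, let $a_{\gamma,\Delta}$ be the mean of $\gamma$ on $\Delta$. Write the means on its right and left halves as $a_{\gamma,\Delta}\pm d_{\gamma,\Delta}$. We omit $\Delta$ when it equals $[-r,r]$.

The vector $4d_{\gamma,\Delta}/|\Delta|$ is an average of values of $\gamma'$. Moreover, for $|t|\le r$,
$$\langle\gamma'(t)-\gamma'(0),f\rangle^2\le2r^2\langle B'_\gamma f,f\rangle.$$
Since $(a+b)^2\ge a^2/2-b^2$, it follows that
$$d_{\gamma,\Delta}\otimes d_{\gamma,\Delta}\succeq\frac{|\Delta|^2}{16}\Big(\frac12B_\gamma-2r^2B'_\gamma\Big).\tag{9}$$

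Choose integers $M_j^\pm\in[m_j/8,m_j]$ whose total is $M$. To do so, take $\lfloor m_j/4\rfloor$ for each and add the remainder to $M_0^+$. This is possible because $m_p\ge\varepsilon^{-2}\ge8$ and $\sum_jm_j/2<M$.

Consider a family $\mathcal F_j^\pm$ of outcomes of the random arc of level $j$, all with a common weight $\omega$. Call it *regular* if both operators
$$\omega\sum_{\gamma\in\mathcal F_j^\pm}B_\gamma-M_j^\pm\,\mathrm EB_\gamma,\qquad\omega\sum_{\gamma\in\mathcal F_j^\pm}B'_\gamma-M_j^\pm\,\mathrm EB'_\gamma\tag{10}$$
lie between $-\theta m_jw_j$ and $\theta m_jw_j$. In this case both weighted sums are at most $C_1m_jw_j$. Lemma 7, Eq.(9) and the choice of $r$ give
$$\omega\sum_{\gamma\in\mathcal F_j^\pm}d_{\gamma,\Delta_\gamma}\otimes d_{\gamma,\Delta_\gamma}\succeq\frac{h^2}{16}\Gamma_j\tag{11}$$
for every choice of intervals $\Delta_\gamma$ of a common length $h$.

**Lemma 9 (Initial configuration)** *If $\varepsilon$ is sufficiently small, there are regular families $\mathcal F_j^\pm$ of sizes $M_j^\pm$ and weight one, labels $|u_\gamma|\le1/2$, and points $y_1,\dots,y_{M'}\in G$ such that*
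$$\sum_\gamma(a_\gamma+u_\gamma d_\gamma)+\sum_{i=1}^{M'}\Phi(y_i)=M'\int\Phi\,d\nu.\tag{12}$$

**Proof.** We halve a large configuration repeatedly, as is done for frames in [14], while preserving the weighted form of Eq.(12).

For a large $k$, draw $2^kM_j^\pm$ independent arcs for each family, and $2^kM'$ independent points from $\nu$. Give every object the weight $2^{-k}$. By the law of large numbers, the operators (10) tend to zero as $k\to\infty$. So does the error in the weighted form of Eq.(12), with all labels zero.

By Eq.(11) and Lemma 8, $2^{-k}\sum_\gamma d_\gamma\otimes d_\gamma\succeq cW$ for large $k$. The vectors $d_\gamma$ are bounded. Eq.(3) therefore cancels the error with labels that tend uniformly to zero. Fix an outcome and a $k$ for which the weighted equation is exact, all $|u_\gamma|\le1/4$, and regularity holds with $\theta/2$ in place of $\theta$.

Let the *plus group* consist of the families $\mathcal F_j^+$ and the points drawn from $\nu$. Let the *minus group* consist of the families $\mathcal F_j^-$. We halve the two groups alternately. Suppose that the group to be halved has weight $2^{-k}$. The other group then has weight $\omega\ge2^{-k}$.

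Pair the objects within each family, treating the extra points as one family. We shall keep one object from each pair and double its weight. For any quantity $Y$ attached to the objects, its weighted sum changes by
$$2^{-k}\sum_{\text{pairs}}\pm(Y_{\rm first}-Y_{\rm second}).$$

To a pair $(\gamma,\tilde\gamma)$ of level $j$, attach the matrix
$$\frac{2^{-k}}{C_1m_j}\bigoplus_{B=B_\gamma,\,B'_\gamma,\,B_{\tilde\gamma},\,B'_{\tilde\gamma}}w_j^{-1/2}Bw_j^{-1/2}.$$
Place different levels in different diagonal blocks. To a pair of extra points, attach the zero matrix. By regularity, these matrices sum to at most $I$. By Lemma 7 (ii) and Eq.(5), each has trace at most $C2^{-k}\varepsilon^2$.

Next consider the vectors $\omega d_\gamma$ of the other group. By Eq.(11) and Lemma 8, their frame operator is at least $c2^{-k}W$. Each object contributes a vector $z$, equal to $a_\gamma+u_\gamma d_\gamma$ or $\Phi(y)$. This vector lies in $\operatorname{conv}\Phi(G)$, so Eqs.(4) and (5) give $\langle z,W^{-1}z\rangle\le\varepsilon^2$. Attach to each pair the frame coordinates of $2^{-k}(z_{\rm first}-z_{\rm second})$. Their Euclidean norm is at most $C2^{-k/2}\varepsilon$.

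Choose the signs by Lemma 4. Each operator in (10) changes by at most $C2^{-k/2}\varepsilon\,m_jw_j$. The change in the vector sum is cancelled exactly by changing each label of the other group by at most $C2^{-k/2}\varepsilon$.

The factors $C2^{-k/2}\varepsilon$ sum to at most $C\varepsilon$ over all halvings. For small $\varepsilon$, regularity and $|u_\gamma|\le1/2$ are therefore preserved until every weight is one. (Q.E.D.)

With these lemmas, we can turn the initial configuration into points.

**(Proof of Theorem 3)**

Start from Eq.(12). The points $y_i$ remain fixed. We modify the other $M$ summands without changing their sum.

*Descent through the levels.* We perform one step for each $j=p,p-1,\dots,1$. Before step $j$, the arcs of level at most $j$ still contribute $a_\gamma+u_\gamma d_\gamma$. Each arc of a higher level has been replaced by a point of $\Phi_j(G)$.

Consider these points together with the summands of level $j$. An arc of level $j$ has $\|\cdot\|_j$-diameter at most $C\sqrt{n_j}$, and its summand belongs to its convex hull. By Lemma 6 (i), every summand under consideration lies in the convex hull of a subset of $\Phi_{j-1}(G)$ of diameter at most $C\sqrt{n_j}$.

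Apply Lemma 5 with the vectors
$$2^{i-j}d_\gamma,\qquad\gamma\in\mathcal F_i^\pm,\quad i<j.$$
Their frame operator is at least $cm_jw_j$, by Eq.(11) and Lemma 8. By Eq.(5), the lemma applies with $\delta=C\varepsilon$. It replaces all the summands under consideration by points of $\Phi_{j-1}(G)$. A label of level $i$ changes by at most $C\varepsilon2^{i-j}$.

The total change of any label is at most $C\varepsilon\le1/4$. Hence all labels stay in $[-3/4,3/4]$, and every step is valid. At the end, all summands belong to $\Phi(G)$ except those of $\mathcal F_0^+$ and $\mathcal F_0^-$.

*Bisection at level zero.* Write the remaining summands as
$$a_{\gamma,\Delta_\gamma}+u_\gamma d_{\gamma,\Delta_\gamma},$$
initially with $\Delta_\gamma=[-r,r]$. We bisect the intervals of the two families alternately. If the family to be bisected has intervals of length $h$, those of the other family have length $h$ or $h/2$.

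Each summand of the first family lies between the two vectors $a_{\gamma,\Delta_\gamma}\pm d_{\gamma,\Delta_\gamma}$. Their $\|\cdot\|_0$-distance is at most $Ch\sqrt{n_0}$. By Eq.(11) and Lemma 8, the vectors $d_{\gamma,\Delta_\gamma}$ of the other family have frame operator at least $ch^2m_0w_0$.

Lemma 5 selects one of the two vectors for every arc of the first family. We replace $\Delta_\gamma$ by the corresponding half and set $u_\gamma=0$. The labels of the other family change by at most $C\varepsilon\le1/4$. That family is bisected next, so no label ever leaves $[-1,1]$.

Continuing indefinitely, each $\Delta_\gamma$ shrinks to a point $t_\gamma$. Its summand converges to $\gamma(t_\gamma)\in\Phi(G)$. In the limit, $M'\int\Phi\,d\nu$ is a sum of exactly $M+M'$ points of $\Phi(G)$. This is Eq.(2). (Q.E.D.)

## 4 Sums of points of an orbit

When the eigenvalues are comparable, the spectral size can be replaced by the dimension. For an irreducible representation this gives the following statement.

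**Corollary 10** *Let $\pi$ be a nontrivial real irreducible representation of dimension $n$ of a compact connected Lie group. Let $O$ be any orbit, and put $m=\lceil C_0n\rceil$. For every $M\ge m$,*
$$(M-m)\operatorname{conv}O\ \subset\ \underbrace{O+\dots+O}_{M}\ \subset\ M\operatorname{conv}O.$$
*In particular, some $M$ points of $O$ have sum zero.*

**Proof.** We may assume that $\pi$ is orthogonal and that $O$ is the orbit of some $v\ne0$. The functions $x\mapsto\langle u,\pi(x)v\rangle$ form an irreducible cubature space $V$ of dimension $n$. The eigenspaces of $L$ in $V$ are invariant, so there is only one, and $n^*(V)=n$. Every point of $\operatorname{conv}O$ equals $\int\pi(x)v\,d\nu(x)$ for a probability measure $\nu$. Theorem 3 gives the first inclusion, and the second is clear. Haar measure gives the point zero. (Q.E.D.)

The last assertion is Kane's conjecture for irreducible representations. The order of $m$ in the first inclusion cannot be reduced in general. For $G=SO(3)$, a sum of fewer than $n/3$ copies of $O$ has empty interior, whereas the convex hull of a nonzero orbit has interior points.

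## 5 Optimal design of sample points

By Eq.(1) and Theorem 3, any model with $V_H\ne\{0\}$ has exactly optimal sample points for every $M\ge C_0n^*(V_H)$. Even for an irreducible model, $V_H$ may have eigenvalues of very different sizes. In this section, we show that few of them are small.

### 5.1 Irreducible models

**Theorem 11 (Optimal sample points)** *There is an absolute constant $C$ with the following property. Let $H$ be an $N$-dimensional irreducible model on a homogeneous space of a compact connected Lie group. Then exactly optimal sample points exist for every $M\ge CN^2$. Consequently, for these $M$ and noise covariance $\sigma^2I_M$,*
$$\min_{x_1,\dots,x_M}J_0=\frac{\sigma^2N}M.$$

The proof uses one further lemma.

**Lemma 12** *Let $U$ be a nontrivial irreducible unitary representation of a compact simple Lie algebra, with Casimir eigenvalue $\chi$. Choose uniformly, with multiplicity, an eigenvalue of the Casimir operator on $U\otimes\overline U$. Let $Y$ be this eigenvalue divided by $2\chi$. Then*
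$$0\le Y\le2,\qquad\mathrm EY=1,\qquad\operatorname{Var}Y\le\tfrac13,\qquad\Pr(0<Y\le\delta)\le C\delta^{1/5}\quad(\delta>0).$$

**Proof.** Let $d\ge3$ be the dimension of the algebra. Write the action of $X_i$ as $\sqrt{-1}\,P_i$, with $P_i$ Hermitian. Then $\sum_iP_i^2=\chi I$, and the Casimir operator on $U\otimes\overline U$ is
$$2\chi I-2\sum_iP_i\otimes\overline{P_i}.$$
The sum has norm at most $\chi$, so $0\le Y\le2$. By simplicity, $P_i$ has trace zero, and the normalized trace of $P_iP_k$ is $\chi/d$ for $i=k$ and zero otherwise. Thus $\mathrm EY=1$ and $\operatorname{Var}Y=1/d$. In particular,
$$\Pr(Y\le1/2)\le4/d.\tag{13}$$

Scaling the inner product does not change $Y$, so we may assume $2/3\le|\alpha|^2\le2$ for all roots $\alpha$. Let $\mu$ be the highest weight of $U$, and let $\varrho$ be half the sum of the positive roots. Put
$$h=\max_{\alpha>0}\langle\mu+\varrho,\alpha\rangle.$$
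We have $|\varrho|\le d/2$. The form $\sum_{\alpha>0}\langle v,\alpha\rangle^2$ is invariant under the Weyl group, so it is a multiple of $|v|^2$. Taking traces shows that the multiple is at least $2/3$. Hence
$$\chi\le|\mu+\varrho|^2\le dh^2.\tag{14}$$

Let $\omega$ be a uniformly chosen weight of $U$, counted with multiplicity. With $\operatorname{sinc}t=(\sin t)/t$, Weyl's character formula gives
$$\mathrm E\,e^{2\sqrt{-1}\,t\langle\omega,\varrho\rangle}=\prod_{\alpha>0}\frac{\operatorname{sinc}(t\langle\mu+\varrho,\alpha\rangle)}{\operatorname{sinc}(t\langle\varrho,\alpha\rangle)}.$$
For $|t|\le1/d$, every factor has modulus at most one. The factor that defines $h$ has modulus at most $2/(h|t|)$. Let $\omega'$ be an independent copy of $\omega$. For $u\ge d$, Esseen's concentration inequality [7] yields
$$\Pr\big(2|\langle\omega-\omega',\varrho\rangle|\le u\big)\le Cu\int_{-1/u}^{1/u}\min\Big\{1,\frac4{h^2t^2}\Big\}\,dt\le\frac{Cu}h.\tag{15}$$

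An irreducible component with highest weight $\beta\ne0$ has Casimir eigenvalue $|\beta|^2+2\langle\beta,\varrho\rangle\ge1/3$. All its weights have length at most $|\beta|$. Thus the components with eigenvalues in $(0,\lambda]$, if there are any, have all their weights in the range counted by Eq.(15) with $u=2d\sqrt\lambda\ge d$. Taking $\lambda=2\chi\delta$ and using Eq.(14), we obtain
$$\Pr(0<Y\le\delta)\le Cd^{3/2}\delta^{1/2}.$$
For $\delta\le1/2$, take the geometric mean of this bound and Eq.(13), with exponents $2/5$ and $3/5$. For larger $\delta$, the assertion is trivial. (Q.E.D.)

**(Proof of Theorem 11)**

If $N=1$, then $V_H=\{0\}$ and there is nothing to prove. Otherwise, the center of $\mathfrak g$ acts on $H$ by scalars, and
$$H=U_1\otimes\dots\otimes U_k,$$
where the $U_i$ are nontrivial irreducible representations of distinct simple ideals of $\mathfrak g$.

We are free to choose the invariant inner product. Scale it on these ideals so that each $U_i$ has Casimir eigenvalue $1/2$. A uniformly chosen Casimir eigenvalue on $H\otimes\overline H$ is then distributed as $Y=Y_1+\dots+Y_k$, where the $Y_i$ are independent and satisfy Lemma 12. In particular, $Y\le2k$.

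Let $\delta\le1/2$. Chebyshev's inequality gives $\Pr(Y\le\delta k)\le C/k$. Also, if $0<Y\le\delta k$, then $0<Y_i\le\delta k$ for some $i$. Therefore
$$\Pr(0<Y\le\delta k)\le C\min\{k^{-1},k^{6/5}\delta^{1/5}\}\le C\delta^{1/11}.$$

The multiplication map $g\otimes\bar h\mapsto g\bar h$ is equivariant. Hence the eigenvalues of $L$ on $V_H$, with their multiplicities, occur among the nonzero Casimir eigenvalues on $H\otimes\overline H$. It follows that
$$n^*(V_H)\le N^2\,\mathrm E\Big[\log^2\frac{2ek}Y\,;\,Y>0\Big]\le CN^2.$$
Theorem 3 with $M'=0$ now gives Eq.(1). (Q.E.D.)

### 5.2 Necessity of the quadratic order

**Proposition 13** *For every $N$, there is an irreducible model of dimension $N$ for which exactly optimal sample points require $M\ge N^2/4$.*

**Proof.** Let $SU(2)$ act on the unit sphere in $\mathbb C^2$, and let $H$ consist of the homogeneous holomorphic polynomials of degree $N-1$. The products $g\bar h$ span the pullbacks, under the Hopf map, of all polynomials of degree at most $N-1$ on $S^2$. Exactly optimal points therefore give an equal-weight cubature formula of that degree on $S^2$.

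We now use the classical argument of [6]. A nonzero real polynomial of degree at most $\lfloor(N-1)/2\rfloor$ on $S^2$ cannot vanish at all the nodes, since its square has positive integral. These polynomials form a space of dimension $\lceil N/2\rceil^2$, so $M\ge N^2/4$. (Q.E.D.)

## 6 Conclusion

For every irreducible model of a compact connected Lie group, the white-noise lower bound on the generalization error is attained as soon as $M\ge CN^2$. No smaller order works for the whole class. We obtained this from an equal-weight cubature theorem governed by the spectral size, which also proves Kane's conjecture for irreducible representations.

The construction reserves a separate family of arcs for every scale. It therefore gives no linear bound when a large proportion of the spectrum lies far below the top eigenvalue. That case of Kane's conjecture is not settled here.

## References

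[1] E. Akbas and S. Sra, "Boolean small-ball inequalities for discrepancy theory," arXiv:2609.20785, 2026.

[2] F. Bartel, "Required number of points in $L_2$ Marcinkiewicz–Zygmund inequalities," arXiv:2608.25886, 2026.

[3] F. Bartel, L. Kämmerer, K. Pozharska, M. Schäfer, and T. Ullrich, "Exact discretization, tight frames and recovery via D-optimal designs," arXiv:2412.02489, 2024.

[4] A. Bondarenko, D. Radchenko, and M. Viazovska, "Optimal asymptotic bounds for spherical designs," Ann. of Math., vol. 178, pp. 443–452, 2013.

[5] S. Chakraborty, H. Dette, and M. Kroll, "Optimal designs for regression on Lie groups," arXiv:2410.00429, 2024.

[6] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," Geom. Dedicata, vol. 6, pp. 363–388, 1977.

[7] C. G. Esseen, "On the Kolmogorov–Rogozin inequality for the concentration function," Z. Wahrscheinlichkeitstheorie verw. Gebiete, vol. 5, pp. 210–216, 1966.

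[8] B. Gariboldi and G. Gigante, "Optimal asymptotic bounds for designs on manifolds," Anal. PDE, vol. 14, pp. 1701–1724, 2021.

[9] Guo, Fang, and Lu, "Vector balancing and directional total variation," preprint, 2026.

[10] D. M. Kane, "Small designs for path-connected spaces and path-connected homogeneous spaces," Trans. American Math. Soc., vol. 367, pp. 6387–6414, 2015.

[11] S. R. Karingula and S. Lovett, "An elementary proof of the Komlós conjecture," preprint, 2026.

[12] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," European J. Combin., vol. 7, pp. 151–160, 1986.

[13] A. W. Marcus, D. A. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," Ann. of Math., vol. 182, pp. 327–350, 2015.

[14] S. Nitzan, A. Olevskii, and A. Ulanovskii, "Exponential frames on unbounded sets," Proc. American Math. Soc., vol. 144, pp. 109–118, 2016.

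[15] H. Ogawa and M. Sugiyama, "Active learning for maximal generalization capability," RIMS Kôkyûroku, vol. 1352, pp. 114–126, 2004.

[16] P. D. Seymour and T. Zaslavsky, "Averaging sets: A generalization of mean values and spherical designs," Adv. Math., vol. 52, pp. 213–240, 1984.

## Appendix: Vector balancing

We prove Lemma 4 here. The first ingredient is the signing principle of Guo, Fang, and Lu [9], with the splitting argument of Karingula and Lovett [11]. Write $P^v$ for the translate of a measure $P$ by $v$, and $\|\cdot\|_1$ for the total variation norm.

**Lemma 14** *Let $P$ be a probability measure with mean $\mu$, supported on a closed convex set $\mathcal K\subset\mathbb R^d$. If $\|P-P^{6v_i}\|_1\le2/3$ for $1\le i\le m$, then $\mu+\sum_i\sigma_iv_i\in\mathcal K$ for some signs $\sigma_i$.*

**Proof.** We use induction on $m$, in all dimensions at once. The case $m=0$ is clear.

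Put $v=v_m$. Define a probability measure $\tilde P$ on $\mathbb R^d\times\{0,1\}$ whose layers at 0 and 1 are, respectively,
$$\tfrac12\max(P^{3v},P^{-3v})\quad\text{and}\quad\tfrac12\min(P^{3v},P^{-3v}).$$
Its mean is $(\mu,\beta)$ with $\beta\ge1/3$. Sorting two numbers does not increase $\ell_1$-distances. Hence $\tilde P$ satisfies the hypothesis for the vectors $(v_i,0)$, $i<m$. It is supported on the closed convex set
$$\tilde{\mathcal K}=\{(x,b):0\le b\le1,\ \text{both }x+(t\pm3b)v\in\mathcal K\text{ for some }|t|\le3(1-b)\}.$$

By induction, $(z,\beta)\in\tilde{\mathcal K}$ for some $z=\mu+\sum_{i<m}\sigma_iv_i$. Thus $\mathcal K$ contains $z+[t-1,t+1]v$ for some $|t|\le2$. This segment contains $z+v$ or $z-v$. (Q.E.D.)

The second ingredient is a Gaussian density with a determinant weight. The use of determinant weights together with the signing principle comes from Akbas and Sra [1].

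**(Proof of Lemma 4)**

For $h\in\mathbb R^m$, put $S(h)=\sum_ih_iS_i$. Let $\rho$ be the probability density proportional to
$$\det(I-S(h))^4\,e^{-\delta|h|^2/2}$$
on $\{S(h)\prec I\}$, and zero elsewhere. Put $R=(I-S(h))^{-1}$ and $q_i=\operatorname{tr}(RS_i)$. Then
$$\partial_i\log\rho=-4q_i-\delta h_i.$$
The fourth power of the determinant makes all the integrals below finite and all boundary terms zero.

For a unit vector $u$, let $F_i=\langle RS_iRu,u\rangle\ge0$. Since $S_iRS_i\preceq q_iS_i$, we have $\partial_iF_i\le2q_iF_i$. Integration by parts gives
$$\delta\,\mathrm E[h_iF_i]=\mathrm E[\partial_iF_i-4q_iF_i]\le0.$$
Sum over $i$ and use $RS(h)R=R^2-R$. We obtain
$$\mathrm E|Ru|^2\le\mathrm E\langle Ru,u\rangle\le(\mathrm E|Ru|^2)^{1/2}.$$
Consequently, $\mathrm ER^2\preceq I$ and $\mathrm ER\preceq I$. It follows that $\mathrm Eh_i=-4\mathrm Eq_i/\delta\ge-4$, and so
$$S(\mathrm Eh)\succeq-4I.\tag{16}$$

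Another integration by parts, together with $\operatorname{tr}\big((RS_i)^2\big)\le\operatorname{tr}(R^2S_i^2)$, gives
$$\|\partial_i\rho\|_1^2\le\mathrm E(\partial_i\log\rho)^2=\delta+4\,\mathrm E\operatorname{tr}\big((RS_i)^2\big)\le5\delta.$$

Next let $\tau(x)=\prod_{l=1}^d\cos^2(\pi x_l/2)$ on $[-1,1]^d$. This is a probability density with mean zero. Under $\tau$, the coordinates of $\nabla\log\tau$ are independent, with mean zero and variance $\pi^2$. Hence $\|\partial_v\tau\|_1\le\pi|v|$.

Put $b=1/(100\sqrt\delta)$. Apply Lemma 14 to the product density $\rho\otimes\rho\otimes\tau$, the set
$$\{S(h)\preceq I\}\times\{S(h')\preceq I\}\times[-1,1]^d,$$
and the vectors $(be_i,-be_i,v_i/100)$. The hypothesis holds because $6(2\sqrt5+\pi)/100<2/3$. The resulting signs satisfy
$$S(\mathrm Eh)\pm b\sum_i\sigma_iS_i\preceq I,\qquad\Big\|\sum_i\sigma_iv_i\Big\|_\infty\le100.$$
By Eq.(16), $\|\sum_i\sigma_iS_i\|\le5/b=500\sqrt\delta$. (Q.E.D.)
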